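\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Id}{\bm{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Rin}{R^{\rm in}}
\newcommand{\Rerg}{R^{\rm erg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Fronthaul Cost of Channel State\\ in a Primitive Gaussian Diamond MIMO Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $M$-antenna source with i.i.d.\ Gaussian input reaches a destination through $K$ oblivious relays, over i.i.d.\ Rayleigh MIMO channels that stay constant for $T$ symbols. Each relay knows its own channel, and the destination knows none. Earlier upper bounds on the bottleneck rate reveal the channels to the destination for free. We prove upper bounds that charge for this information and hold for all relay mappings. We match them in two regimes, with the signal-to-noise ratio and the antenna numbers fixed in both. For fixed positive link capacities, the bottleneck rate is, up to $O(1/T)$, the informed receiver rate with $\frac12\E[p_k(2M-p_k)]\log T$ nats per block removed from link $k$. Here $p_k$ is the number of eigenmodes that relay $k$ would forward to an informed receiver. The informed receiver bound is not tight for any finite $T$. For fixed $T$, including $T=1$, we determine up to constant factors how the gap to the ergodic capacity decays with the link capacities.
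\end{abstract}

\section{Introduction}

In a disaggregated base station, the antennas sit in radio units and decoding takes place at the far end of rate-limited fronthaul links. With one user, the uplink is a primitive diamond channel whose relays are the radio units. These relays are \emph{oblivious}: they know the statistics of the transmitted signal but not the codebook \cite{sand,aguerri}. The best rate is then described by the information bottleneck problem \cite{tishby} for one relay, and by its distributed version (D-IB) for several. For Gaussian inputs and channels known to all nodes, Gaussian quantization is optimal \cite{zhou,aguerri}.

Under fading, channel state information (CSI) originates at the relays and competes with the data for the fronthaul. Schemes that compress both over a coherence block were designed in \cite{kang}. The bottleneck problem with CSI only at the relays was studied for one relay in \cite{caire,xu21}, for two single-antenna relays in \cite{xu22}, and for the diamond MIMO channel by Song, Xu, Wong, Caire and Shamai \cite{song23}. Further schemes and bounds are given in \cite{song25}. The question raised in \cite{song23} is whether local oblivious processing can relieve the fronthaul of the CSI, and two such schemes are found there to be numerically close to an upper bound. To our knowledge, however, every upper bound in this line of work gives the CSI to the destination. Such a bound cannot show that any fronthaul has to be spent on it.

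In this paper we determine how much has to be spent, in two asymptotic regimes. We keep the Gaussian input and Rayleigh fading of \cite{song23} and fix the signal-to-noise ratio (SNR). We allow any number of relays, any antenna numbers $M$ and $N_k$, and any coherence length $T$. Let $R_T$ be the bottleneck rate and $\Rin$ the informed receiver bound. For fixed link capacities $C_k>0$, Theorem~\ref{th:long} gives
\begin{equation}\label{eq:intro}
R_T=\Rin-\sum_k \frac{\partial \Rin}{\partial C_k}\,\frac{d_k}{2}\,\frac{\log T}{T}+O\!\left(\frac1T\right),
\qquad d_k=\E[p_k(2M-p_k)],
\end{equation}
where $p_k$ is the number of eigenmodes that relay $k$ uses in the informed problem. Thus local processing reduces the $2MN_k$ real parameters of a channel matrix to $d_k\le M^2$ on average, and no oblivious processing reduces them further. For fixed $T$, Theorem~\ref{th:large} gives the exact exponents with which $R_T$ approaches the ergodic capacity as the links grow. In the setting simulated in \cite{song23}, closing this gap takes asymptotically five times the link capacity that the upper bound of \cite{song23} predicts. Both theorems cover a two-antenna source with single-antenna relays, the case left for future work in \cite{song23}.

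The form of \eqref{eq:intro} is familiar from universal coding, where each real parameter costs $\frac12\log T$ \cite{rissanen,clarke}. The difficulty here is that the destination is not asked to learn the channel, and a relay may use an arbitrary mapping of the whole block to hide it. Channel inversion with artificial noise \cite{song23} is one such mapping. We show that a nearly optimal mapping must reveal a certain matrix function of the channel to accuracy about $T^{-1/2}$. We start from the Fisher information converse of \cite{ekrem,zhou,aguerri} and build an estimator whose error is controlled by the slack in that converse. The idea of studying the slack in the logarithmic Sobolev inequality through an extra Gaussian observation is taken from Eldan, Lehec and Shenfeld \cite{els}. Parameters are counted by information dimension \cite{renyi,kawabata}. For Theorem~\ref{th:large} we view the bottleneck as quantization of posterior distributions \cite{tishby}, at high resolution \cite{linder}.

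\section{Problem Formulation}

Let $\Kc=\{1,\dots,K\}$. During one coherence block of length $T$, relay $k$ observes $H_k$ and
\begin{equation}
Y_k=H_kX+W_k .
\end{equation}
The input $X\in\mathbb{C}^{M\times T}$ and the noise $W_k\in\mathbb{C}^{N_k\times T}$ have i.i.d.\ $\CN(0,1)$ entries. The channel $H_k\in\mathbb{C}^{N_k\times M}$ has i.i.d.\ $\CN(0,\rho)$ entries, where $\rho>0$ is the SNR. All these matrices are independent. Link $k$ carries $C_k\in(0,\infty)$ nats per symbol, and logarithms are natural.

Relay $k$ produces a representation $Z_k$, in any standard Borel space, through its own test channel $p(z_k|y_k,h_k)$. Write $Z=Z_\Kc$ and $H=H_\Kc$. The bottleneck rate is
\begin{subequations}\label{eq:dib}
\begin{align}
R_T=\sup_{\{p(z_k|y_k,h_k)\}}\ &\tfrac1T I(X;Z)\\
\text{s.t.}\quad & I(Y_\Tc,H_\Tc;Z_\Tc|Z_{\Kc\setminus\Tc})\le T\sum_{k\in\Tc}C_k,\quad\forall\,\Tc\subseteq\Kc .\label{eq:dibb}
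\end{align}
\end{subequations}
The problem in \cite{song23} is the case $K=2$, $T=1$, $\rho=1/\sigma^2$. The triples $(Y_k,H_k,Z_k)$ are independent given $X$. By the chain rule, \eqref{eq:dibb} is therefore equivalent to
\begin{equation}\label{eq:cuts}
I(X;Z)\le\Phi_\Ac\triangleq I(X;Z_\Ac)+\sum_{k\notin\Ac}\big[TC_k-I(Y_k,H_k;Z_k|X)\big],\quad\forall\,\Ac\subseteq\Kc .
\end{equation}
Taking $\Ac=\Kc\setminus\{k\}$ shows that feasible test channels satisfy $I(Y_k,H_k;Z_k|X)\le TC_k$. Also, $R_T$ is at most the ergodic capacity $\Rerg=\E\log\det(\Id+\sum_kH_k^HH_k)$.

We write $\|\cdot\|$ for the Frobenius norm, $\Ent$ for Shannon entropy and $h$ for differential entropy. Put
\[
n_k=\min(M,N_k),\qquad \Lambda=\Big\lceil 1+\sum_k\|H_k\|^2\Big\rceil .
\]
The integer $\Lambda$ has finite entropy and finite moments. For $\xi\in\mathbb{R}^q$, let $[\xi]_\epsilon$ be $\xi$ with each coordinate rounded down to a multiple of $\epsilon$. The coordinates of a Hermitian matrix are its diagonal entries and $\sqrt2$ times the real and imaginary parts of the entries above the diagonal. The letter $c$ denotes a positive constant that may change from line to line and never depends on the test channels.

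\section{Informed Receiver Upper Bound}

The informed receiver problem is \eqref{eq:dib} with every mutual information conditioned on $H$. In \cite{song23} it is relaxed further, by letting the relays cooperate, to a bound $R^{\rm ub}$. We need its exact value and the structure of its solution.

A \emph{policy} $\Omega$ is a family of measurable $N_k\times N_k$ Hermitian matrix functions $\Omega_k(H_k)$ with $0\preceq\Omega_k\preceq\Id$. For a policy, define
\begin{gather*}
S_k=H_k^H\Omega_kH_k,\qquad r_k=-\E\log\det(\Id-\Omega_k)\in[0,\infty],\\
f_\Ac=\E\log\det\Big(\Id+\sum_{k\in\Ac}S_k\Big),\qquad
\varphi_\Ac=f_\Ac+\sum_{k\notin\Ac}(C_k-r_k).
\end{gather*}
Each $\varphi_\Ac$ is concave in $\Omega$. We call a policy \emph{finite} if all $r_k$ are finite, and we set
\begin{equation}\label{eq:rin}
\Rin=\sup_\Omega\ \min_{\Ac\subseteq\Kc}\varphi_\Ac(\Omega).
\end{equation}
The first lemma is the argument of \cite{ekrem,zhou,aguerri}, applied to each channel realization.

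\begin{lemma}\label{lem:fisher}
For arbitrary test channels, let $\hat W_k=\E[W_k|X,Z_k,H_k]$. Then $\Omega_k=\frac1T\E[\hat W_k\hat W_k^H|H_k]$ is a policy, and
\[
I(Y_k;Z_k|X,H_k)\ge Tr_k,\qquad I(X;Z_\Ac|H)\le Tf_\Ac .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:fisher}. \end{proof}

\begin{lemma}\label{lem:struct}
Problem \eqref{eq:rin} has a maximizer $\Omega^*$, unique up to null sets. Let $S_k^*=H_k^H\Omega_k^*H_k$.
\begin{enumerate}
\item[(a)] We may take $\Omega_k^*(UH_kV)=U\Omega_k^*(H_k)U^H$ for all unitary $U,V$. No $S_k^*$ vanishes almost surely.
\item[(b)] There is a probability vector $(w_\Ac)$ with $w_\Kc>0$ such that $\Omega^*$ maximizes $L=\sum_\Ac w_\Ac\varphi_\Ac$ over finite policies, and $L(\Omega^*)=\Rin$. The numbers $\lambda_k=\sum_{\Ac\not\ni k}w_\Ac$ lie in $(0,1)$.
\item[(c)] For all small $\eta\in\mathbb{R}^K$, some policy with $\rank S_k=\rank S_k^*$ for all $k$ satisfies
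\[
f_\Kc\le\varphi_\Ac-\sum_{k\notin\Ac}\eta_k\quad\forall\,\Ac,\qquad
f_\Kc=\Rin-\sum_k\lambda_k\eta_k+O(\|\eta\|^2).
\]
Moreover, $\lambda_k=\partial\Rin/\partial C_k$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:struct}. \end{proof}

A finite policy is implemented as follows. Let $A_k=S_k^{1/2}$ and $B_k=A_k^+H_k^H\Omega_k$, where $A_k^+$ is the pseudo-inverse. Then $B_kH_k=A_k$. Since $A_k^+H_k^H\Omega_k^{1/2}$ is a partial isometry, $B_k^HB_k\preceq\Omega_k$. With fresh standard Gaussian noise $W_k'$, relay $k$ forms
\begin{equation}\label{eq:test}
V_k=B_kY_k+(\Id-B_kB_k^H)^{1/2}W_k'=A_kX+W_k'' .
\end{equation}
The $W_k''$ are standard Gaussian matrices, independent of each other and of $(X,H)$. Hence
\begin{equation}\label{eq:testinfo}
I(X;V_\Ac|H)=Tf_\Ac,\qquad I(Y_k;V_k|X,H_k)=-T\,\E\log\det(\Id-B_k^HB_k)\le Tr_k .
\end{equation}
Apply Lemma~\ref{lem:fisher}, and then \eqref{eq:testinfo} with the policy of Lemma~\ref{lem:struct}(c) for $\eta=0$, to the conditional version of \eqref{eq:cuts}. This shows that the informed receiver problem has value $\Rin$ for every $T$. In particular, $\Rin\le R^{\rm ub}$.

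\section{Uninformed Receiver Upper Bounds}\label{sec:ub}

We now state the two results. This section proves their upper bounds on $R_T$, and Section~\ref{sec:ach} proves the lower bounds. Let
\begin{equation}\label{eq:kappa}
p_k=\rank S_k^*,\qquad d_k=\E[p_k(2M-p_k)],\qquad \kappa=\frac12\sum_k\lambda_kd_k .
\end{equation}
By Lemma~\ref{lem:struct}, $\kappa>0$.

\begin{theorem}\label{th:long}
Fix $K$, $M$, $(N_k)$, $\rho$ and $(C_k)$. There is a constant $c$ such that, for all $T\ge1$,
\[
\Big|R_T-\Rin+\kappa\frac{\log T}{T}\Big|\le\frac cT .
\]
Moreover, $R_T<\Rin$ for every $T\ge1$.
\end{theorem}

\begin{theorem}\label{th:large}
Fix $K$, $M$, $(N_k)$, $\rho$ and $T$, and let $D_k=n_k+\frac{n_k(2M-n_k)}{2T}$. There is a constant $c$ such that, for all positive $C_1,\dots,C_K$,
\[
\frac1c\sum_ke^{-C_k/D_k}\le\Rerg-R_T\le c\sum_ke^{-C_k/D_k}.
\]
\end{theorem}

In each proof, constants depend only on the parameters fixed in the theorem. Both proofs count parameters with the next lemma, in which $\Theta_k=(H_k^HH_k,\,H_k^HY_k)$.

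\begin{lemma}\label{lem:dim}
The following hold for $0<\epsilon\le1$, with constants independent of $\epsilon$.
\begin{enumerate}
\item[(a)] If $\xi\in\mathbb{R}^q$ has finite variance and $\hat\xi$ is any estimate of it, then, with $c$ depending only on $q$,
\[
I(\xi;\hat\xi)\ge\Ent([\xi]_\epsilon)-(q+1)\,\E\log\big(1+\|\xi-\hat\xi\|/\epsilon\big)-c .
\]
\item[(b)] Uniformly over policies with $\rank S_k=p_k$, we have $\Ent([S_k^{1/2}]_\epsilon)\le d_k\log(1/\epsilon)+c$.
\item[(c)] $\Ent([S_k^*]_\epsilon)\ge d_k\log(1/\epsilon)-c$.
\item[(d)] $\big|\Ent([\Theta_k]_\epsilon)-2TD_k\log(1/\epsilon)\big|\le c$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:dim}. \end{proof}

\subsection{Upper bound for fixed link capacities}

Take any test channels for which all $I(Y_k,H_k;Z_k|X)$ are finite, whether feasible or not. Let $\Omega$ be the finite policy that Lemma~\ref{lem:fisher} assigns to them, and put $J=\Id+\sum_kS_k$ and $J^*=\Id+\sum_kS_k^*$. Both matrices lie between $\Id$ and $\Lambda\Id$. We track three nonnegative losses:
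\[
\delta=Tf_\Kc-I(X;Z|H),\qquad \iota=I(X;H|Z),\qquad \gamma=T\,\E\frac{\|J-J^*\|^2}{4\Lambda^2}.
\]
The first is the slack in Lemma~\ref{lem:fisher}. The second equals $I(X;Z|H)-I(X;Z)$, the loss from decoding without CSI. The third measures the distance from the optimal policy. Let $\Delta=\delta+\iota+\gamma$.

Between $\Id$ and $\Lambda\Id$, the second derivative of $\log\det$ in a Hermitian direction $P$ is at most $-\|P\|^2/\Lambda^2$. All terms of $L$ are concave, so
\[
\Rin\ge L\Big(\frac{\Omega+\Omega^*}2\Big)\ge\frac{L(\Omega)+\Rin}2+w_\Kc\,\E\frac{\|J-J^*\|^2}{8\Lambda^2}.
\]
That is, $TL(\Omega)\le T\Rin-w_\Kc\gamma$. By Lemma~\ref{lem:fisher} and the independence of $X$ and $H$,
\[
I(X;Z_\Ac)\le Tf_\Ac,\qquad I(X;Z)=Tf_\Kc-\delta-\iota,\qquad I(Y_k,H_k;Z_k|X)\ge I(H_k;Z_k|X)+Tr_k .
\]
Substituting these into the definition of $\Phi_\Ac$ gives
\begin{equation}\label{eq:master}
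\sum_\Ac w_\Ac\Phi_\Ac\le T\Rin-w_\Kc\Delta-\sum_k\lambda_kI(H_k;Z_k|X).
\end{equation}
The last two terms cannot both be small, because small losses make $J$ estimable. This is the main step of the proof.

\begin{lemma}\label{lem:est}
For each $k$ there is a Hermitian estimate $\hat J$, computed from $X$, $Z$, $(H_j)_{j\ne k}$, $\Lambda$ and independent noise $W_0$, such that
\[
\E\big[\Lambda^{-3}\sqrt T\,\|\hat J-J\|\big]\le18(M+\delta+\iota).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:est}. \end{proof}

Set $\hat S_k=\hat J-\Id-\sum_{j\ne k}S_j^*$. It is computed from the same data as $\hat J$, and $\hat S_k-S_k^*=\hat J-J^*$. Since $x\le1+x^2/4$, we have $\E[\Lambda^{-1}\sqrt T\|J-J^*\|]\le1+\gamma$. Lemma~\ref{lem:est} and Jensen's inequality then yield
\[
\E\log\big(1+\sqrt T\|\hat S_k-S_k^*\|\big)\le3\,\E\log\Lambda+\log\big(2+\gamma+18(M+\delta+\iota)\big)\le\log(1+\Delta)+c .
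\]
The channel $H_k$ is independent of $X$. Given $X$, the pair $(H_k,Z_k)$ is independent of $((H_j,Z_j)_{j\ne k},W_0)$. Therefore $I(S_k^*;\hat S_k)\le I(H_k;Z_k|X)+\Ent(\Lambda)$. By Lemma~\ref{lem:dim}(a) and (c) with $\epsilon=T^{-1/2}$,
\begin{equation}\label{eq:leak}
I(H_k;Z_k|X)\ge\frac{d_k}2\log T-(M^2+1)\log(1+\Delta)-c .
\end{equation}
As $w_\Kc>0$, the function $K(M^2+1)\log(1+\Delta)-w_\Kc\Delta$ is bounded above on $\Delta\ge0$. So \eqref{eq:master} and \eqref{eq:leak} give
\begin{equation}\label{eq:conv}
\sum_\Ac w_\Ac\Phi_\Ac\le T\Rin-\kappa\log T+c .
\end{equation}
For feasible test channels the left side is at least $I(X;Z)$, by \eqref{eq:cuts}. This proves the upper bound of Theorem~\ref{th:long}.

To prove the strict inequality, take feasible test channels for length $T$. Apply them, with independent randomization, to the $m$ sub-blocks of a block of length $mT$. The input sub-blocks are independent, so $I(X;Z_\Ac)$ is multiplied by at least $m$. Each output depends only on its own sub-block and on $H_k$, so $I(Y_k,H_k;Z_k|X)$ is multiplied by at most $m$. Thus the new value of each $\Phi_\Ac$ is at least $m$ times the old one. Now \eqref{eq:conv} for length $mT$ gives
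\[
R_T\le\Rin-\frac{\kappa\log(mT)-c}{mT},
\]
which is less than $\Rin$ when $m$ is large.

\subsection{Upper bound for fixed coherence length}\label{sec:ublarge}

Let $\Theta=(Q,B)=\sum_k\Theta_k$. Given all the relay observations, $X$ has density
\begin{equation}\label{eq:post}
\pi_\Theta(x)\propto\exp\big(-\tr x^H(\Id+Q)x+2\,{\rm Re}\tr B^Hx\big).
\end{equation}
Its columns are independent with covariance $\Sigma=(\Id+Q)^{-1}\preceq\Id$, and its mean is $\mu=\Sigma B$. For any test channels,
\begin{equation}\label{eq:ell}
\ell\triangleq T\Rerg-I(X;Z)=\E\,D(\pi_\Theta\|P_{X|Z}).
\end{equation}
Let $(\Theta_k')_{k\in\Kc}$ be a conditionally independent copy of $(\Theta_k)_{k\in\Kc}$ given $Z$, and let $\Theta'$ be its sum. Put $b=1+\|\Theta\|+\|\Theta'\|$. Since $\Theta'$ has the law of $\Theta$, the moments of $b$ are bounded uniformly over test channels. Let $\zeta=\|\sqrt{\pi_\Theta}-\sqrt{\pi_{\Theta'}}\|_{L^2}$ be the Hellinger distance. Relative entropy dominates squared Hellinger distance, so the triangle inequality through $P_{X|Z}$ gives $\E\zeta^2\le4\ell$.

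By the Cauchy--Schwarz inequality, every function $u$ satisfies
\[
|\E_{\pi_\Theta}u-\E_{\pi_{\Theta'}}u|\le\zeta\,\big(2\E_{\pi_\Theta}|u|^2+2\E_{\pi_{\Theta'}}|u|^2\big)^{1/2}.
\]
Taking the entries of $x$ and of $xx^H$ for $u$ gives $\|\mu-\mu'\|\le cb\zeta$ and $\|\Sigma-\Sigma'\|\le cb^2\zeta$. Since $Q=\Sigma^{-1}-\Id$ and $B=\Sigma^{-1}\mu$, we obtain $\|\Theta-\Theta'\|\le cb^5\zeta$. Consequently, for every $\epsilon\in(0,1]$ with $\epsilon^2\ge\ell$,
\[
\E\log\big(1+\|\Theta-\Theta'\|/\epsilon\big)\le c+5\,\E\log b+\log(1+\E\zeta/\epsilon)\le c .
\]
The estimate $\hat\Theta_k=\Theta'-\sum_{j\ne k}\Theta_j$ of $\Theta_k$ has error $\Theta'-\Theta$. For feasible test channels, conditional independence given $X$ implies
\[
I(\Theta_k;\hat\Theta_k)\le I\big(Y_k,H_k;X,Z,(\Theta_j)_{j\ne k}\big)=I(Y_k,H_k;X)+I(Y_k,H_k;Z_k|X)\le T\Rerg+TC_k .
\]
Lemma~\ref{lem:dim}(a) and (d) now give $2TD_k\log(1/\epsilon)\le TC_k+c$ for all such $\epsilon$. Hence $\ell\ge e^{-C_k/D_k}/c$ if $\ell\le1$, and the same bound is trivial if $\ell>1$. Averaging over $k$ proves the left inequality of Theorem~\ref{th:large}.

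\section{Achievable Schemes}\label{sec:ach}

\subsection{Quantized effective channel scheme}

Relay $k$ turns its channel into the effective channel $A_k$ of \eqref{eq:test} and describes only that matrix. It uses the policy of Lemma~\ref{lem:struct}(c), with $\eta$ chosen below, and the representation
\[
Z_k=(\hat A_k,V_k),\qquad \hat A_k=[A_k]_{1/\sqrt T}.
\]
By Lemma~\ref{lem:dim}(b), $\Ent(\hat A_k)\le\frac{d_k}2\log T+c_0$, with $c_0$ independent of $\eta$ and $T$. Comparing the law of each $V_k$ given $(X,H)$ with the unit-variance Gaussian law of mean $\hat A_kX$ gives
\[
I(H;V_\Ac|X,\hat A_\Ac)\le\sum_{k\in\Ac}\E\|(A_k-\hat A_k)X\|^2\le|\Ac|M^2 .
\]
Also $I(X;H|Z_\Ac)\le I(X,V_\Ac;H|\hat A_\Ac)=I(H;V_\Ac|X,\hat A_\Ac)$. Together with \eqref{eq:testinfo}, these bounds give
\begin{gather*}
Tf_\Ac-KM^2\le I(X;Z_\Ac)\le Tf_\Ac,\\
I(Y_k,H_k;Z_k|X)\le\tfrac{d_k}2\log T+c_0+M^2+Tr_k .
\end{gather*}
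Choose $T\eta_k=\frac{d_k}2\log T+c_0+(K+1)M^2$, which is allowed for large $T$. For every $\Ac\ne\Kc$,
\[
\Phi_\Ac\ge T\Big(\varphi_\Ac-\sum_{k\notin\Ac}\eta_k\Big)\ge Tf_\Kc\ge I(X;Z),
\]
so the scheme satisfies \eqref{eq:cuts}. Its rate is at least
\[
f_\Kc-\frac{KM^2}T=\Rin-\kappa\frac{\log T}T-O\Big(\frac1T+\frac{\log^2T}{T^2}\Big).
\]
The finitely many remaining values of $T$ are covered by enlarging $c$. This completes the proof of Theorem~\ref{th:long}.

\subsection{Quantized sufficient statistic scheme}

Let $c_1$ be the constant in Lemma~\ref{lem:dim}(d). If $TC_k<c_1$ for some $k$, the right inequality of Theorem~\ref{th:large} follows from $R_T\ge0$. Otherwise, relay $k$ sends $Z_k=[\Theta_k]_{\epsilon_k}$, where
\[
2TD_k\log(1/\epsilon_k)+c_1=TC_k .
\]
Then $\Ent(Z_k)\le TC_k$, so \eqref{eq:dibb} holds.

Take $\Theta'$ and $b$ as in Section~\ref{sec:ublarge}. Since $\Theta_k$ and $\Theta_k'$ lie in the same cell, $\|\Theta-\Theta'\|^2\le c\sum_k\epsilon_k^2$. The densities \eqref{eq:post} form an exponential family. On the segment from $\Theta$ to $\Theta'$, their covariance is at most $\Id$ and their mean has norm at most $b$. The Hessian of the log-partition function is the covariance of the sufficient statistic, so it is at most $cb^2$ on this segment. Thus $D(\pi_\Theta\|\pi_{\Theta'})\le cb^2\|\Theta-\Theta'\|^2$. Since $P_{X|Z}=\E[\pi_{\Theta'}|Z]$, convexity and \eqref{eq:ell} give
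\[
\ell\le\E\,D(\pi_\Theta\|\pi_{\Theta'})\le c\sum_k\epsilon_k^2\le c\sum_ke^{-C_k/D_k}.
\]
This completes the proof of Theorem~\ref{th:large}.

\section{Numerical Examples}

We first evaluate $\kappa$ for one relay with $N$ antennas. Let $g_i$ be the nonzero eigenvalues of $H_1^HH_1$. The informed problem is solved by water-filling \cite[Theorem~1]{xu21}: mode $i$ is used when $g_i>\nu$, and
\begin{equation}\label{eq:wf}
C=\E\sum_i\log^+\frac{g_i}\nu,\qquad \Rin=\E\sum_i\log^+\frac{1+g_i}{1+\nu}.
\end{equation}
Differentiating in $\nu$ gives $\lambda_1=\nu/(1+\nu)$. The table lists $d_1$ as a function of $a=\nu/\rho$. Its last two columns are evaluated at $\rho=10$ and $\nu=1$.
\begin{center}
\begin{tabular}{c|c|c|c}
$(M,N)$ & $d_1$ & $C$ (nats) & $\kappa$\\ \hline
$(1,1)$ & $e^{-a}$ & 1.82 & 0.23\\
$(1,2)$ & $(1+a)e^{-a}$ & 2.73 & 0.25\\
$(2,1)$ & $3(1+a)e^{-a}$ & 2.73 & 0.75\\
$(2,2)$ & $3(a^2+2)e^{-a}-2e^{-2a}$ & 4.64 & 0.95
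\end{tabular}
\end{center}
The two middle systems have the same informed receiver bound, but their leading CSI penalties differ by a factor of three.

Next, take $T=1$ and two relays with $C_1=C_2=C$. The bound $R^{\rm ub}$ of \cite{song23} is \eqref{eq:wf} for the stacked channel with link capacity $2C$. Let $n=\min(M,N_1+N_2)$. As $C\to\infty$, we have $2C=n\log(1/\nu)+O(1)$ and $\Rerg-R^{\rm ub}\sim n\nu$, so this gap has order $e^{-2C/n}$. For $M=N_1=N_2=3$, the setting simulated in \cite{song23}, that order is $e^{-2C/3}$. By Theorem~\ref{th:large}, the true gap has order $e^{-2C/15}$. For $M=2$ and $N_1=N_2=1$, the two orders are $e^{-C}$ and $e^{-2C/5}$.

\section{Conclusions}

For Gaussian inputs and i.i.d.\ Rayleigh fading, local oblivious processing reduces the fronthaul cost of CSI but cannot remove it. At fixed SNR and fixed links, relay $k$ pays $\frac{d_k}2\log T+O(1)$ nats per block. At fixed SNR and fixed $T$, the $n_k(2M-n_k)$ real parameters of $H_k^HH_k$ slow the approach to the ergodic capacity. We have not evaluated the constants $c$, and we do not claim that they are uniform in the SNR or the antenna numbers. The exact value of $R_T$ at given finite $T$ and $C_k$ remains open.

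\appendices

\section{Proof of Lemma \ref{lem:fisher}}\label{app:fisher}

Let a vector in $\mathbb{C}^n$ have finite variance and a smooth positive density $p$, with score $\xi=\partial\log p/\partial\bar x$. The logarithmic Sobolev inequality \cite{stam,gross} states that its entropy is at least $n\log(\pi e)+n-\E\|\xi\|^2$.

Now let $G$ be a random $M\times T$ matrix with such a density given side information $V$. Let $\xi$ be its conditional score, and call $F=\frac1T\E[\xi\xi^H]$ its Fisher matrix. Applying the inequality to $F^{1/2}G$ for each value of $V$, and averaging, gives
\begin{equation}\label{eq:stam}
h(G|V)\ge T\log\det(\pi eF^{-1}).
\end{equation}

Fix a realization of $H$. The average column covariance of $W_k-\hat W_k$ is $\Id-\Omega_k$, so $0\preceq\Omega_k\preceq\Id$. The Gaussian maximum entropy bound gives
\[
I(Y_k;Z_k|X)=I(W_k;X,Z_k)\ge-T\log\det(\Id-\Omega_k).
\]

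Let $P_0$ be the joint law of $(Y_k,Z_k)$ when $X=0$. The law of $Z_k$ given $X=x$ has density
\[
\int\exp\big(2\,{\rm Re}\tr y^HH_kx-\|H_kx\|^2\big)\,P_0(dy|z)
\]
with respect to $P_0(dz)$. For almost every $z$, the integral is finite on a countable dense set of $x$. A Laplace transform is convex, so the integral is then finite, positive and smooth everywhere. Its logarithmic derivative in $\bar x$ is $H_k^H\hat W_k$. By Bayes' rule, $X$ given $Z_\Ac$ has a smooth positive density with score
\[
\xi_\Ac=-X+\sum_{k\in\Ac}H_k^H\hat W_k .
\]
Given $X$, the $\hat W_k$ are independent and have mean zero. The Fisher matrix is therefore $\Id+\sum_{k\in\Ac}S_k$, and \eqref{eq:stam} gives $I(X;Z_\Ac)\le T\log\det(\Id+\sum_{k\in\Ac}S_k)$. Averaging over $H$ proves the lemma.

\section{Proof of Lemma \ref{lem:struct}}\label{app:struct}

\emph{Existence and weights.} The policies form a bounded, closed, convex subset of $L^2$, which is weakly compact. Each $\varphi_\Ac$ is upper semicontinuous in norm, by dominated convergence for $f_\Ac$ and Fatou's lemma for $r_k$. Being concave, it is also weakly upper semicontinuous. So a maximizer $\Omega^*$ exists. It is finite, because the zero policy shows that $\Rin\ge0$.

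The vectors dominated by $(\varphi_\Ac(\Omega))_\Ac$ for some finite $\Omega$ form a convex set. This set misses the open orthant $\{u:u_\Ac>\Rin\ \forall\Ac\}$. A separating hyperplane gives a probability vector $w$ such that, for all finite policies,
\begin{equation}\label{eq:lag}
L=\sum_\Ac w_\Ac f_\Ac+\sum_k\lambda_k(C_k-r_k)\le\Rin .
\end{equation}
Every maximizer of \eqref{eq:rin} attains equality. Call $\Ac$ \emph{tight} if $\varphi_\Ac(\Omega^*)=\Rin$. Then $w$ is supported on tight sets.

\emph{Uniqueness and (a).} If $\lambda_k=0$, every set in the support of $w$ contains $k$. Replacing $\Omega_k^*$ by $(\Id+\Omega_k^*)/2$ would then keep the policy finite and strictly increase $L$. So all $\lambda_k$ are positive. Hence $L$ is strictly concave and $\Omega^*$ is unique.

For unitary $U_k$ and a common unitary $V$, replacing each $\Omega_k(H_k)$ by $U_k^H\Omega_k(U_kH_kV)U_k$ preserves every $\varphi_\Ac$. By concavity, the Haar average of these transforms of $\Omega^*$ is a maximizer, and it has the symmetry stated in (a). In particular, the law of $S_k^*$ is invariant under unitary conjugation.

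Suppose that $S_k^*=0$ almost surely. Then $\Omega_k^*=0$, since $\Omega^*$ maximizes $L$. As $\lambda_k>0$, some tight set $\Ac$ omits $k$. But then $\varphi_{\Ac\cup\{k\}}=\varphi_\Ac-C_k<\Rin$, a contradiction. This also gives $\lambda_k<1$, since $\lambda_k=1$ would force $\Omega_k^*=0$ in \eqref{eq:lag}.

\emph{The tight sets form a chain.} Suppose that $\Ac$ and $\Bc$ are tight, with $i\in\Ac\setminus\Bc$ and $j\in\Bc\setminus\Ac$. Take the outputs \eqref{eq:test} for $\Omega^*$ and $T=1$. Then
\[
0\ge\varphi_\Ac+\varphi_\Bc-\varphi_{\Ac\cup\Bc}-\varphi_{\Ac\cap\Bc}
=f_\Ac+f_\Bc-f_{\Ac\cup\Bc}-f_{\Ac\cap\Bc}
=I(V_{\Ac\setminus\Bc};V_{\Bc\setminus\Ac}|V_{\Ac\cap\Bc},H).
\]
So the conditional cross-covariance $A_iPA_j$ of $V_i$ and $V_j$ vanishes almost surely, where $P=(\Id+\sum_{k\in\Ac\cap\Bc}S_k^*)^{-1}$. Hence $\E[S_i^*PS_j^*]=0$. However, the three factors are independent, and by (a) the mean of each is a positive multiple of $\Id$. This is a contradiction.

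Since $\lambda_k<1$ for all $k$, the sets in the support of $w$ cover $\Kc$. They form a chain, so $w_\Kc>0$. Likewise, $\lambda_k>0$ for all $k$ gives $w_\emptyset>0$. This proves (b).

\emph{Proof of (c).} List the tight sets as $\emptyset=\Ac_0\subsetneq\dots\subsetneq\Ac_m=\Kc$, and pick $k_j\in\Ac_j\setminus\Ac_{j-1}$. For $\theta\in(-\frac12,\frac12)^m$, replace $\Omega^*_{k_j}$ by
\[
\Omega^*_{k_j}+\theta_j\Omega^*_{k_j}(\Id-\Omega^*_{k_j}).
\]
The result is a policy with $\frac12S_k^*\preceq S_k\preceq\frac32S_k^*$, so ranks are preserved. The value of $r_{k_j}$ changes by $-\E\log\det(\Id-\theta_j\Omega_{k_j}^*)$. By dominated convergence, every $\varphi_\Ac$ is smooth in $\theta$. For $1\le j\le m$, the function
\[
\psi_j(\theta)=\varphi_{\Ac_j}-\varphi_\emptyset=f_{\Ac_j}+\sum_{k\in\Ac_j}(r_k-C_k)
\]
vanishes at $0$ and depends only on $\theta_1,\dots,\theta_j$. At $0$ it satisfies $\partial\psi_j/\partial\theta_j\ge\E\tr\Omega^*_{k_j}>0$. By the inverse function theorem, there is $\theta=O(\|\eta\|)$ with $\psi_j(\theta)=-\sum_{k\in\Ac_j}\eta_k$ for all $j$.

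For this $\theta$, the quantity $\varphi_\Ac-\sum_{k\notin\Ac}\eta_k$ takes the same value on all tight sets, namely $f_\Kc$. On the other sets it is larger when $\eta$ is small, by continuity. Averaging with $w$ gives $f_\Kc=L-\sum_k\lambda_k\eta_k$. Since $L$ is smooth in $\theta$ and maximal at $0$, we have $L=\Rin+O(\|\eta\|^2)$. This proves the two displayed claims.

They show that the value of \eqref{eq:rin} at capacities $C_k-\eta_k$ is at least $\Rin-\sum_k\lambda_k\eta_k-O(\|\eta\|^2)$. By \eqref{eq:lag}, it is at most $\Rin-\sum_k\lambda_k\eta_k$. Hence $\lambda_k=\partial\Rin/\partial C_k$.

\section{Proof of Lemma \ref{lem:dim}}\label{app:dim}

\emph{Part (a).} The integer vector $v=([\xi]_\epsilon-[\hat\xi]_\epsilon)/\epsilon$ has norm at most $\|\xi-\hat\xi\|/\epsilon+\sqrt q$, and $I(\xi;\hat\xi)\ge\Ent([\xi]_\epsilon)-\Ent(v)$. The claim follows by bounding $\Ent(v)$ by the cross-entropy with the distribution on $\mathbb{Z}^q$ proportional to $(1+\|v\|)^{-q-1}$.

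\emph{Upper bounds in (b) and (d).} Let $b\ge1$. A Hermitian matrix of rank $p$ and norm at most $b$ can be written as $\sum_{i\le p}a_iP_i$, with $|a_i|\le b$ and mutually orthogonal rank-one projectors $P_i$. The tuples $(P_i)$ form a compact manifold of dimension $p(2M-p)-p$. An $(\epsilon/b)$-net of this manifold and an $\epsilon$-net for the $a_i$ show that these matrices meet at most $c(b/\epsilon)^{p(2M-p)}$ cells. Since $\|S_k^{1/2}\|\le\Lambda$, conditioning on $(p_k,\Lambda)$ proves (b).

For (d), the matrix $H_k^HH_k$ has rank $n_k$, and the $T$ columns of $H_k^HY_k$ lie in its range. This adds $2n_kT$ real parameters, for a total of $n_k(2M-n_k)+2n_kT=2TD_k$. The same covering applies after conditioning on $b=\lceil1+\|\Theta_k\|\rceil$.

\emph{A tool for the lower bounds.} If a subvector $\xi'$ of $\xi$ has $d$ real coordinates and a density, then
\begin{equation}\label{eq:sub}
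\Ent([\xi]_\epsilon)\ge h(\xi')+d\log(1/\epsilon).
\end{equation}
Call a density on $(0,\infty)^p$ \emph{regular} if it is at most $c\exp(-\sum_is_i/c)$ for some $c$. The nonzero eigenvalues $g_1>\dots>g_{n_k}$ of $H_k^HH_k$ have density proportional to $\prod_ie^{-g_i/\rho}g_i^{|M-N_k|}\prod_{i<j}(g_i-g_j)^2$ \cite{telatar}. This density and its marginals are regular.

\emph{Claim.} Let $S=V\diag(s)V^H$, where $s\in(0,\infty)^p$ has a regular density $u$ and $V$ is an independent, uniformly distributed $M\times p$ isometry. Let $S_{11}$ be the leading $p\times p$ block of $S$. Then $\log\det S_{11}$ is integrable, and the $p(2M-p)$ real coordinates in the first $p$ rows of $S$ have a density with entropy greater than $-\infty$.

To prove this, symmetrize $u$, which does not change the law of $S$. Regularity makes $\log s_i$ and $\log|s_i-s_j|$ integrable. We have $\det S_{11}=|\det V_1|^2\prod_is_i$, where $V_1$ is the top $p\times p$ block of $V$. Let $G$ be a standard complex Gaussian $M\times p$ matrix. Then $V$ has the law of $G(G^HG)^{-1/2}$, so $\log|\det V_1|$ is integrable. Hence so is $\log\det S_{11}$.

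Now compare $S$ with $GG^H$. The nonzero eigenvalues of $GG^H$ have density $u_0(s)\propto\prod_ie^{-s_i}s_i^{M-p}\prod_{i<j}(s_i-s_j)^2$. Its leading block $S_{11}$ has density proportional to $e^{-\tr S_{11}}$. Given that block, the other $M-p$ columns of its first $p$ rows are i.i.d.\ $\CN(0,S_{11})$. These rows determine the whole matrix through $S_{22}=S_{21}S_{11}^{-1}S_{12}$, so their density is proportional to $e^{-\tr S}(\det S_{11})^{-(M-p)}$. Both matrix laws are invariant under unitary conjugation, so their density ratio is $u/u_0$. The first $p$ rows of $S$ therefore have density
\[
\frac{c\,u(s)}{(\det S_{11})^{M-p}\prod_is_i^{M-p}\prod_{i<j}(s_i-s_j)^2}.
\]
Its logarithm has an integrable positive part, which proves the claim.

\emph{Lower bound in (d).} Apply the claim to $Q=H_k^HH_k$ with $p=n_k$. Given $Q$, the first $n_k$ rows of $H_k^HY_k$ have i.i.d.\ Gaussian columns with covariance $(Q+Q^2)_{11}\succeq Q_{11}$. Their conditional entropy is thus greater than $-\infty$. Now use \eqref{eq:sub} with these $2TD_k$ coordinates.

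\emph{Part (c).} By Lemma~\ref{lem:struct}(a), the value of $\Omega_k^*$ at a rectangular diagonal matrix commutes with all diagonal unitary matrices, so it is diagonal. Hence $S_k^*=\sum_is_iv_iv_i^H$, where $s_i=\omega_i(g)g_i$ and $0\le\omega_i<1$ almost surely. The right singular vectors $v_i$ of $H_k$ may be taken uniformly distributed and independent of $g$. Define
\[
F_i(s)=\sum_{\Ac\ni k}w_\Ac\,\E\Big[\Big(\Id+\diag(s,0)+\sum_{j\in\Ac\setminus\{k\}}S_j^*\Big)^{-1}\Big]_{ii}.
\]
For bounded measurable $\chi$, perturb the eigenvalue $\omega_i$ of $\Omega_k^*$ by $\theta\chi(g)\omega_i(1-\omega_i)$. The derivative of $L$ at $\theta=0$ vanishes. By the conjugation invariance of the other $S_j^*$, this reads
\[
\E\big[\chi(g)\,\omega_i\big((g_i-s_i)F_i(s)-\lambda_k\big)\big]=0 .
\]
As $\chi$ is arbitrary, almost surely
\begin{equation}\label{eq:kkt}
g_i=s_i+\lambda_k/F_i(s)\qquad\text{whenever }s_i>0 .
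\end{equation}
The function $F_i$ is smooth, with first derivatives bounded by $1$. The inequality $(P^{-1})_{ii}\ge1/P_{ii}$ for $P\succ0$, together with Jensen's inequality, gives $F_i(s)\ge w_\Kc/(c+s_i)$.

Fix a nonempty set $\Ic$ for which the event $\mathcal{E}=\{\{i:s_i>0\}=\Ic\}$ has positive probability. On $\mathcal{E}$, equation \eqref{eq:kkt} says that $g_\Ic=\Gamma(s_\Ic)$, where $\Gamma$ is smooth, $\Gamma_i(s_\Ic)\ge s_i$, and the Jacobian of $\Gamma$ grows at most polynomially. For a Borel set $\mathcal{S}$, the area formula and the regularity of the density of $g_\Ic$ give
\[
\Pr\{\mathcal{E},\,s_\Ic\in\mathcal{S}\}\le\Pr\{g_\Ic\in\Gamma(\mathcal{S})\}\le\int_{\mathcal{S}}c\,e^{-\sum_{i\in\Ic}s_i/c}\,|\det\nabla\Gamma(s)|\,ds .
\]
So $s_\Ic$ has a regular density given $\mathcal{E}$. This event depends only on $g$, so the claim applies conditionally, with $p=|\Ic|=p_k$. Conditioning does not increase entropy, and averaging \eqref{eq:sub} over the finitely many $\Ic$ proves (c).

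\section{Proof of Lemma \ref{lem:est}}\label{app:est}

Let $W_0$ be an independent standard Gaussian $M\times T$ matrix, and let $U_t=\sqrt t\,X+W_0$. We will estimate $J$ from the sample covariance of the error made in predicting $X$ from $U_t$ and $Z$. Two published facts are used.
\begin{itemize}
\item Talagrand's inequality \cite{talagrand}: if $P_0$ is a circularly symmetric Gaussian law on $\mathbb{C}^n$ with covariance at most $a\Id$, then any law $P$ can be coupled with $P_0$ with mean squared distance at most $aD(P\|P_0)$.
\item The I-MMSE relation \cite{gsv}: if $W_0$ is independent of $(X,V)$, then $I(X;U_\tau|V)=\int_0^\tau\E\|X-\E[X|U_t,V]\|^2\,dt$.
\end{itemize}
We also use that $M\times T$ matrices $G$ and $G'$ satisfy
\begin{equation}\label{eq:gram}
\frac{\|G'G'^H-GG^H\|}{\sqrt T}\le\frac{2\|G\|\,\|G'-G\|+\|G'-G\|^2}{\sqrt T}\le\frac{\|G\|^2}T+2\|G'-G\|^2 .
\end{equation}

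\emph{Step 1: with $H$ known, the prediction error is nearly Gaussian.} Throughout this step, condition on a realization of $H$ and fix $t\in[1,2]$. Let $\delta_H=T\log\det J-I(X;Z)$. It is nonnegative by Appendix~\ref{app:fisher}, and its mean over $H$ is $\delta$. Define
\[
E_t=X-\E[X|U_t,Z,H],\qquad \bar\Sigma=\tfrac1T\E[E_tE_t^H],\qquad \Sigma_t=(J+t\Id)^{-1}\preceq\tfrac12\Id .
\]
The score of $X$ given $(U_t,Z)$ is $\xi=\xi_\Kc+\sqrt t\,W_0$, and its Fisher matrix is $\Sigma_t^{-1}$. This score has conditional mean zero given $(U_t,Z)$, and $\E[X\xi^H]=-T\Id$. Expanding $\E[(E_t+\Sigma_t\xi)(E_t+\Sigma_t\xi)^H]\succeq0$ gives the Cram\'er--Rao bound below, and \eqref{eq:stam} gives the entropy bound:
\begin{equation}\label{eq:cr}
\bar\Sigma\succeq\Sigma_t,\qquad h(X|U_t,Z)\ge T\log\det(\pi e\Sigma_t).
\end{equation}
Since $h(X|Z)=T\log\det(\pi eJ^{-1})+\delta_H$ and $J\Sigma_t=\Id-t\Sigma_t$, it follows that
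\[
I(X;U_t|Z)\le-T\log\det(\Id-t\Sigma_t)+\delta_H .
\]
On the other hand, the score of $U_t$ given $Z$ is $-\E[W_0|U_t,Z]$. As $W_0-\E[W_0|U_t,Z]=-\sqrt t\,E_t$, its Fisher matrix is $\Id-t\bar\Sigma$. A second use of \eqref{eq:stam} gives
\[
I(X;U_t|Z)=h(U_t|Z)-MT\log(\pi e)\ge-T\log\det(\Id-t\bar\Sigma).
\]
Combine the two bounds. By concavity of $\log\det$, by $\bar\Sigma\succeq\Sigma_t$, and by $0\prec\Id-t\Sigma_t\preceq\Id$,
\begin{equation}\label{eq:trace}
\frac{\delta_H}T\ge t\,\tr\big[(\Id-t\Sigma_t)^{-1}(\bar\Sigma-\Sigma_t)\big]\ge t\,\tr(\bar\Sigma-\Sigma_t).
\end{equation}

Let $G$ have $T$ i.i.d.\ $\CN(0,\Sigma_t)$ columns. Using $h(E_t)\ge h(X|U_t,Z)$, \eqref{eq:cr} and \eqref{eq:trace}, we get
\begin{align*}
D(P_{E_t}\|P_G)&=-h(E_t)+T\log\det(\pi\Sigma_t)+T\tr(\Sigma_t^{-1}\bar\Sigma)\\
&\le T\tr\big[\Sigma_t^{-1}(\bar\Sigma-\Sigma_t)\big]\le\frac{\Lambda+t}t\,\delta_H\le2\Lambda\delta_H .
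\end{align*}
This bound concerns the whole $M\times T$ matrix and carries no factor of $T$. Talagrand's inequality now couples $E_t$ and $G$ so that $\E\|E_t-G\|^2\le\Lambda\delta_H$. The Gaussian matrix satisfies
\[
T\,\E\big\|\tfrac1TGG^H-\Sigma_t\big\|^2=(\tr\Sigma_t)^2\le M^2/4,\qquad \tfrac1T\E\|G\|^2\le M/2 .
\]
By \eqref{eq:gram}, therefore,
\begin{equation}\label{eq:step1}
\E\Big[\sqrt T\,\big\|\tfrac1TE_tE_t^H-\Sigma_t\big\|\ \Big|\ H\Big]\le M+2\Lambda\delta_H .
\end{equation}

\emph{Step 2: the predictor can do without $H_k$.} From now on, expectations also average over $H$. Let $V=(Z,(H_j)_{j\ne k})$ and $E_t'=X-\E[X|U_t,V]$. By orthogonality, $\E\|E_t'-E_t\|^2=\E\|E_t'\|^2-\E\|E_t\|^2$. The I-MMSE relation, data processing and the chain rule give
\[
\int_0^2\E\|E_t'-E_t\|^2\,dt=I(X;U_2|V)-I(X;U_2|V,H_k)=I(H_k;U_2|V)\le I(H_k;X|V)\le\iota .
\]
So there is a deterministic $t\in[1,2]$ with $\E\|E_t'-E_t\|^2\le\iota$. For this $t$, let $\hat\Sigma=\frac1TE_t'E_t'^H$, which is a function of $(X,V,W_0)$. By \eqref{eq:gram}, \eqref{eq:step1} and $\E\|E_t\|^2\le MT$,
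\begin{equation}\label{eq:step2}
\E\big[\Lambda^{-1}\sqrt T\,\|\hat\Sigma-\Sigma_t\|\big]\le2(M+\delta+\iota).
\end{equation}

\emph{Step 3: inversion.} The closed convex set $\{\Sigma:\Sigma\succeq(3\Lambda)^{-1}\Id\}$ contains $\Sigma_t$, and matrix inversion is $9\Lambda^2$-Lipschitz on it. Let $\tilde\Sigma$ be the Euclidean projection of $\hat\Sigma$ onto this set, and put $\hat J=\tilde\Sigma^{-1}-t\Id$. Projection does not increase the distance to $\Sigma_t$, so $\|\hat J-J\|\le9\Lambda^2\|\hat\Sigma-\Sigma_t\|$. The lemma follows from \eqref{eq:step2}.

\end{document}
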